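# The Bounded Acceleration Shortest Path problem on a fixed graph: two loops suffice for NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how far the Bounded Acceleration Shortest Path (BASP) problem can be simplified by restricting its graph. We consider speed and acceleration bounds that are constant on each arc and written in binary. As in the original definition, paths may revisit nodes. We exhibit a single graph, with 12 nodes and two loops, on which BASP is NP-hard. Two is the least possible cyclomatic number unless P = NP: for cyclomatic number at most one, the optimal time can be computed to any given number of digits in polynomial time. For cyclomatic number $c$, we solve the subclass $k$-BASP, in the same sense, in time $k^{2c}$ times a polynomial. If minimum speeds are allowed, the exponent of $k$ must depend on $c$, unless FPT = W[1].

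## 1 Introduction

BASP was introduced by Ardizzoni, Consolini, Laurini and Locatelli [1]. A vehicle moves along the arcs of a directed graph $\mathbb G=(\mathbb V,\mathbb E)$, each of which limits its speed and acceleration. The task is to choose a path and a speed law that take it between two nodes in minimum time.

Unlike a shortest path, a solution of BASP may go around a loop in order to gain speed. For instance, take an arc $(s,a)$ of length 1, a loop of length 48 through $a$, and an arc $(a,f)$ of length 196. Bound the absolute slope of the squared speed by $1/4$ on $(a,f)$ and by 1 elsewhere, and require zero speed at $s$ and $f$. On the direct path, the vehicle leaves $a$ at speed 1 and the total time is 74. After one lap, it leaves $a$ at speed 7 and the total time is 70.

In [1], BASP is proved NP-hard by a reduction from Partition that uses one node per item. The same paper defines a subclass, $k$-BASP, and solves it in
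$$O\big(|\mathbb V|^{k-1}|\mathbb E|+|\mathbb V|^k\log|\mathbb V|^k\big)\tag{1}$$
operations. Roughly speaking, $k$ bounds the number of nodes passed while accelerating from rest to the speed limit and braking to rest again. This is a hypothesis on the numerical data, and one may hope to replace it with a hypothesis on the graph.

We show that this already fails for the graph $\mathbb G_0$ of Figure 1, where the only decisions are two numbers of laps.

```
      a0                                 b0
      ↑↓                                 ↑↓
s  →  a1 → a2 → a3 → a4 → b4 → b3 → b2 → b1  →  f
```
*Figure 1: The graph $\mathbb G_0$, with 12 nodes and 13 arcs.*

**Statement of contribution.** All results concern connected graphs with rational bounds that are constant on each arc. Let $c=|\mathbb E|-|\mathbb V|+1$ be the cyclomatic number.

- Proposition 4.1, the main result, shows that BASP with binary data is NP-hard on $\mathbb G_0$, for which $c=2$. This holds without minimum speeds and with acceleration bounds arbitrarily close to uniform.
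- Proposition 4.3 shows that, for $c\le1$, BASP can be solved to $\beta$ binary digits in time polynomial in $\beta$ and the input size.
- Proposition 5.1 solves $k$-BASP to the same precision in time $k^{2c}$ times a polynomial. Thus, on a fixed graph, the exponential dependence on $k$ in (1) can be made polynomial. By Proposition 4.1, it cannot in general be made polylogarithmic unless P = NP.
- Proposition 5.2 shows that, with minimum speeds, the problem is W[1]-hard in $c$ even for polynomially bounded $k$.

### 1.1 Problem motivation

BASP models automated guided vehicles in warehouses. The layout of a warehouse rarely changes, and most of its nodes lie in corridors. In [1, Section 7.4], low connectivity is suggested as the reason why industrial instances are solved faster than random ones. Our results describe what low connectivity guarantees in the worst case. Together with a moderate $k$, a bounded number of cycles gives a polynomial algorithm. Without a bound on $k$, two cycles are already too many.

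### 1.2 Related works

The algorithms of [1] are developed in [2]. Paper [3] proves NP-hardness and gives an approximation algorithm, as well as a pseudo-polynomial algorithm under additional hypotheses. To our knowledge, neither fixed graphs nor the parameter $c$ have been studied for BASP. Speed planning on an assigned path is solved in [4].

Some other NP-hard routing problems, such as finding restless temporal paths, are fixed-parameter tractable in the cyclomatic number [5]. Also, a fixed number of lap counts with linear costs and constraints can be optimized in polynomial time by Lenstra's algorithm [6]. Our reductions therefore rely on the nonlinearity of the travel time.

The main reduction starts from the quadratic congruences of Manders and Adleman [7]. The idea of encoding them by a nonnegative function that vanishes on a parabola appears in De Loera, Hemmecke, Köppe and Weismantel [8, Lemma 2.1], who use a quartic polynomial. Here the function must be a travel time. We obtain it by a variant of the classical construction behind Young's inequality.

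## 2 Notation

Graphs are directed, without self-loops or parallel arcs, and connected when directions are ignored. Two opposite arcs count as a cycle. As in [1], a path is a sequence of nodes joined by arcs, with repetitions allowed. We write $p\,\omega^n q$ for the path that follows $p$, makes $n$ laps of the closed path $\omega$, and then follows $q$.

We denote the binary size of an instance by $L$. The norm $\|\cdot\|$ is the sum of the absolute values of the entries of a vector, or of the coefficients of a polynomial.

## 3 Problem formulation

### 3.1 Speed planning along an assigned path

Each arc has a length $\ell>0$, acceleration bounds $\alpha^-<0<\alpha^+$, and squared speed bounds $0\le\mu^-\le\mu^+$ with $\mu^+>0$. All are rational. Let $\lambda\in[0,\ell(p)]$ be the arc-length coordinate on a path $p$. A Lipschitz function $w(\lambda)$, representing the squared speed, is an *admissible profile* if it vanishes at both ends and, on each arc,
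$$\mu^-\le w\le\mu^+,\qquad \alpha^-\le w'\le\alpha^+\quad\text{a.e.}$$
Let $T(p)$ be the least value of $\int w^{-1/2}d\lambda$ over admissible profiles, or $+\infty$ if there is none.

Let $\bar\mu(\lambda)$ equal $\mu^+$ inside an arc, the smaller of the two adjacent values of $\mu^+$ at an interior node, and 0 at both ends of $p$. A *contact point* of $w$ is a point where $w=\bar\mu$. Set $\rho(\nu,\lambda)=\int_\nu^\lambda\alpha^+$ if $\nu\le\lambda$, and $\rho(\nu,\lambda)=\int_\lambda^\nu|\alpha^-|$ otherwise. The following is a form of the forward–backward solution of [4].

**Proposition 3.1.** *If $p$ has an admissible profile, the optimal one is*
$$w_p(\lambda)=\min_\nu\{\bar\mu(\nu)+\rho(\nu,\lambda)\}.\tag{2}$$
*An admissible profile $w$ is optimal if and only if, for every $\lambda$, there is a contact point $\nu$ such that either $\nu\le\lambda$ and $w'=\alpha^+$ on $[\nu,\lambda]$, or $\nu\ge\lambda$ and $w'=\alpha^-$ on $[\lambda,\nu]$.*

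*Proof.* The minimum exists since $\bar\mu$ is lower semicontinuous. Each function in braces satisfies the slope bounds, so $w_p$ does too, and $0\le w_p\le\bar\mu$. Every admissible $w$ satisfies
$$w(\lambda)\le w(\nu)+\rho(\nu,\lambda)\le\bar\mu(\nu)+\rho(\nu,\lambda).$$
Hence $w\le w_p$, so $w_p$ is admissible and is the unique optimum. The stated condition says that both inequalities are equalities for some $\nu$. ∎

Formula (2) also handles prescribed nonzero end values: at each end, let $\bar\mu$ be the smaller of the prescribed value and $\mu^+$. That problem is feasible exactly when (2) attains the prescribed values and respects $\mu^-$. In all cases, (2) has at most three linear pieces per arc, with rational breakpoints. Its travel time can therefore be evaluated to any given number of digits in polynomial time.

### 3.2 BASP with constant bounds

**Problem 3.2 (BASP-C).** Given $\mathbb G$, its bounds, nodes $s\ne f$ and a positive integer $\beta$, let $T^*$ be the minimum of $T(p)$ over the paths from $s$ to $f$. Either report that $T^*=+\infty$, or find a rational within $2^{-\beta}$ of $T^*$ and a path $p$ with $T(p)\le T^*+2^{-\beta}$. Numbers of laps may be written in binary.

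The minimum exists because $T(p)\ge\ell(p)/\sqrt{\max\mu^+}$.

Our hardness results concern the following *decision version*: given a rational $\tau$, an integer $\beta$ in unary, and the promise $|T^*-\tau|>2^{-\beta}$, decide whether $T^*\le\tau$. Thus the hardness comes neither from the length of the output nor from exact comparisons of sums of square roots.

## 4 Complexity

**Proposition 4.1.** *For every fixed $\eta\in(0,1)$, the decision version of BASP-C is NP-hard on $\mathbb G_0$, even if $\mu^-=0$ and $\alpha^+=-\alpha^-\in[1-\eta,1+\eta]$ on every arc. The acceleration bounds can be the same in all instances. Only the lengths of the first arc, the last arc and the loops, and the speed limits of the loops, need to vary.*

*Proof.* See Appendix A.1. ∎

Consequently, unless P = NP, no algorithm solves BASP-C in time $(L+\beta)^{\chi(\mathbb G)}$, whatever the function $\chi$. In particular, bounds on the number of nodes, the degree or the treewidth do not suffice.

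The idea is the following. Laps of the first loop raise the squared speed by $x$. Laps of the second loop are used for braking, and allow the vehicle to arrive there with a squared speed higher by $y$. The two effects interact through the peak speed on the central arc. Small differences among the acceleration bounds make the total time nearly constant on the parabola $y=x+x^2$ and larger off it. Deciding whether integer lap counts can reach the parabola is a quadratic congruence problem.

**Remark 4.2.** The case $\eta=0$ is trivial, because laps never help. Suppose that a lap is entered at squared speed $u_1$ and left at $u_2\ge u_1$. It takes time at least $2(\sqrt{u_2}-\sqrt{u_1})$. Delete it, and replace the remaining profile $w(\lambda)\le u_2+\lambda$ by $\min\{w(\lambda),u_1+\lambda\}$. The resulting delay is at most
$$\int_0^\infty\big[(u_1+\lambda)^{-1/2}-(u_2+\lambda)^{-1/2}\big]d\lambda=2(\sqrt{u_2}-\sqrt{u_1}).$$
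The case $u_2<u_1$ is symmetric.

The second cycle is also needed.

**Proposition 4.3.** *On graphs with $c\le1$, BASP-C can be solved in time polynomial in $L+\beta$.*

*Proof.* See Appendix A.2. ∎

## 5 The $k$-BASP problem on graphs with few cycles

For a path $p$, let $\ell^+(p)$ be the first position at which $\int_0^\lambda\alpha^+\ge\mu^+(\lambda)$, or $+\infty$ if there is none. Let $\ell^-(p)$ be the last position at which $\int_\lambda^{\ell(p)}|\alpha^-|\ge\mu^+(\lambda)$, or $-\infty$ if there is none. At an interior node we use the smaller adjacent bound.

Let $K$ be the least integer such that $\ell^+(p)\le\ell^-(p)$ for all paths with at least $K$ nodes. An instance belongs to $k$-BASP if $K\le k$. The formulas in [1] use equalities and paths starting at $s$. We use inequalities because $\mu^+$ may jump, and all paths because the algorithm of [1] applies the condition to suffixes.

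The *gains* of an arc are $\alpha^+\ell$ and $|\alpha^-|\ell$. If $g_{\min}$ is the least gain and $j=\lceil\max\mu^+/g_{\min}\rceil$, then $\ell^+$ lies within the first $j$ arcs and $\ell^-$ within the last $j$ arcs of any path with at least $j$ arcs. Hence
$$K\le1+2\lceil\max\mu^+/g_{\min}\rceil.\tag{3}$$
In particular, $\log K$ is polynomial in $L$. Proposition 4.1 therefore excludes, unless P = NP, a running time polynomial in $L+\beta+\log k$ on $\mathbb G_0$. A running time polynomial in $L+\beta+k$ is possible on every fixed graph.

**Proposition 5.1.** *Given $k\ge K$, BASP-C can be solved in time $k^{2c}(L+\beta)^{O(1)}$.*

*Proof.* By (3), we may assume that $\log k$ is polynomial in $L$. Consider the optimal profile $w$ of an optimal path, and a visit to node $\sigma$ at position $\lambda$. Suppose that the accelerating alternative of Proposition 3.1 holds at $\lambda$; the braking one is symmetric. Let $\nu\le\lambda$ be the last contact point.

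Either $\nu=\lambda$ or $w$ increases immediately after $\nu$. In both cases $\nu$ is the position of a node. Thus $w(\lambda)$ is the sum of $w(\nu)$, which is 0 or the bound $\mu^+$ of some arc, and the total accelerating gain of the subpath $q$ from $\nu$ to $\lambda$. Since $w<\bar\mu$ on $(\nu,\lambda]$, accelerating from rest along $q$ never reaches the speed bound. So $\ell^+(q)=+\infty$, and $q$ has fewer than $k$ nodes.

Fix a spanning tree. By flow conservation, the numbers of traversals of all arcs by $q$ are determined by its end nodes and by the numbers of traversals of the $c$ arcs outside the tree. Each of these is less than $k$. We can therefore list a set $U(\sigma)$ of at most $2(|\mathbb E|+1)|\mathbb V|k^c$ rationals that contains $w(\lambda)$.

Form a graph with nodes $(\sigma,u)$, $u\in U(\sigma)$. Join $(\sigma,u)$ to $(\sigma',u')$ if arc $(\sigma,\sigma')$ can be traveled with these end values, and use the least such travel time as the weight. Every path from $(s,0)$ to $(f,0)$ describes an admissible motion, and one of them is optimal. Round the weights up, each with error at most $2^{-\beta}$ divided by the number of nodes, and apply Dijkstra's algorithm. ∎

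**Proposition 5.2.** *With minimum speeds allowed, the decision version of BASP-C is W[1]-hard with parameter $c$, even if $K$ is polynomial in $|\mathbb V|$ and the graph is a simple path with $c$ loops attached. Hence, unless FPT = W[1], no algorithm solves its $k$-BASP instances in time $\chi(c)(k+L+\beta)^{O(1)}$ for a computable $\chi$.*

*Proof.* See Appendix A.3. ∎

## 6 Conclusions

With constant bounds on each arc, BASP is solvable to any given precision in polynomial time for $c\le1$, and is NP-hard on one fixed graph with $c=2$. The hard instances use many digits of precision and exponentially many laps. Proposition 5.1 shows that superpolynomial values of $K$ are unavoidable in such an example, unless P = NP. We do not determine the best exponent of $k$ as a function of $c$, nor exactly which graphs with $c\ge2$ are hard.

## Appendix

In both reductions, $\alpha^-=-\alpha^+$. We specify an arc by its gain $g$ and its *inertia* $r=1/\alpha^+$, so that its length is $rg$. At full acceleration from squared speed $u$, it is traveled in time $2r(\sqrt{u+g}-\sqrt u)$.

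Suppose that the vehicle starts from rest at $\sigma_0$, accelerates fully, and leaves nodes $\sigma_1,\dots,\sigma_m$ for the last time at squared speeds $u_1,\dots,u_m$. Suppose also that all arcs traveled between leaving $\sigma_{t-1}$ and leaving $\sigma_t$ have inertia
$$r_t=1+\tfrac12(\kappa_t+\dots+\kappa_m).\tag{4}$$
With $u_0=0$, summation by parts gives the elapsed time
$$\sum_{t=1}^m2r_t(\sqrt{u_t}-\sqrt{u_{t-1}})=2\sqrt{u_m}+\sum_{t=1}^m\kappa_t\sqrt{u_t}.\tag{5}$$
The coefficients $\kappa_t$ may have either sign, which lets the last sum imitate a polynomial.

**Proposition A.1.** *Let $v_1<\dots<v_d$ be positive integers. There is a rational linear map, computable in polynomial time, that assigns to each polynomial $\Pi$ of degree at most $d$ a vector $\kappa$ such that, for $|z|\le1/2$,*
$$\Big|\sum_{t=1}^d\kappa_t\big(\sqrt{v_t^2+z}-v_t\big)-\big(\Pi(z)-\Pi(0)\big)\Big|\le\|\kappa\|\,|z|^{d+1}.$$

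*Proof.* We have $\sqrt{v^2+z}-v=\sum_{n\ge1}\binom{1/2}{n}v^{1-2n}z^n$, with $0<|\binom{1/2}{n}|\le1/2$. Matching the coefficients of $z,\dots,z^d$ gives a linear system for $\kappa$. Up to nonzero row and column factors, its matrix is the Vandermonde matrix of the distinct numbers $v_t^{-2}$, so it is invertible. The remaining terms total at most $\frac12\|\kappa\||z|^{d+1}/(1-|z|)$ in absolute value. ∎

### A.1 Proof of Proposition 4.1

The following problem is NP-complete [7]: given positive integers $A,N,C$ in binary, is there an integer $i$ with
$$1\le i<C,\qquad i^2\equiv A\pmod N\ ?\tag{6}$$
After reducing $A$ modulo $N$, we may assume that $0\le A<N$ and $C\ge2$.

**A function that vanishes on a parabola.** Let $H\ge5$ be an integer, to be fixed below. Set
$$h(z)=4\sqrt{H^2+z/2},\qquad\varphi(x)=x+x^2,\qquad\psi(y)=\tfrac12\big(\sqrt{1+4y}-1\big),$$
so that $\psi=\varphi^{-1}$ on $[0,\infty)$. Define
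$$P(x)=-\int_0^xh'(t+\varphi(t))\,dt,\qquad Q(y)=-\int_0^yh'(\psi(t)+t)\,dt,$$
$$\Delta(x,y)=P(x)+Q(y)+h(x+y)-h(0).$$
Both partial derivatives of $\Delta$ vanish on the curve $y=\varphi(x)$, and $\Delta(0,0)=0$. Hence $\Delta$ vanishes on this curve, and
$$\Delta(x,y)=\int_{\varphi(x)}^y\big[h'(x+t)-h'(\psi(t)+t)\big]\,dt.$$

Let $x,y\in[0,1/8]$. Then $t\in[0,9/64]$, where $\psi\le1/8$ and $\psi'\ge4/5$. Moreover, for $z\in[0,1]$,
$$-h''(z)=\tfrac14(H^2+z/2)^{-3/2}\ge\frac1{4(H+1)^3}.$$
By the mean value theorem, applied to $h'$ and to $\psi$, the integrand equals $t-\varphi(x)$ times a factor of at least $1/(5(H+1)^3)$. Therefore
$$\Delta(x,y)\ge\gamma_1(y-x-x^2)^2,\qquad\gamma_1=\frac1{10(H+1)^3}.\tag{7}$$

**The acceleration bounds.** Since $h'(z)=H^{-1}(1+z/(2H^2))^{-1/2}$, the Taylor coefficients of $P$ and $Q$ at 0 are rational, and each tends to 0 as $H\to\infty$. Apply Proposition A.1, with $d=4$ and $v_t=t$, to their Taylor polynomials of degree 4. Call the resulting vectors $\kappa$ and $\kappa'$, and define $r_t$ and $r'_t$ from them by (4) with $m=4$.

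As $H\to\infty$, all these inertias tend to 1. Fix $H$ so that their reciprocals lie in $[1-\eta,1+\eta]$. Set
$$\Theta(x,y)=\sum_{t=1}^4\kappa_t\sqrt{t^2+x}+\sum_{t=1}^4\kappa'_t\sqrt{t^2+y}+h(x+y).$$
The number $\Theta_0=\Theta(0,0)$ is rational. By Proposition A.1 and Taylor's theorem, there is a positive integer $\gamma_2$ such that
$$|\Theta(x,y)-\Theta_0-\Delta(x,y)|\le\gamma_2\max\{x,y\}^5\quad\text{on }[0,1/8]^2.\tag{8}$$
All quantities defined so far depend only on $\eta$.

**The instance.** Let $M$ be the least multiple of $N$ with
$$M\ge24C,\qquad M\ge3\gamma_2(3C)^5/\gamma_1,$$
and let $J=2CM/N$. Give the arcs of $\mathbb G_0$ the bound $\mu^-=0$ and the following data, which have polynomial size.

| Arc | Gain | Inertia | $\mu^+$ |
|---|---|---|---|
| $(s,a_1)$ | $1+1/M$ | $r_1$ | $H^2+1$ |
| $(a_1,a_0)$, $(a_0,a_1)$ | $1/(2M)$ | $r_1$ | $1+(C-1)/M$ |
| $(a_{t-1},a_t)$, $t=2,3,4$ | $2t-1$ | $r_t$ | $H^2+1$ |
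| $(a_4,b_4)$ | $2(H^2-16)$ | $1$ | $H^2+1$ |
| $(b_t,b_{t-1})$, $t=2,3,4$ | $2t-1$ | $r'_t$ | $H^2+1$ |
| $(b_1,b_0)$, $(b_0,b_1)$ | $N/(2M^2)$ | $r'_1$ | $1+(A+NJ)/M^2$ |
| $(b_1,f)$ | $1+A/M^2$ | $r'_1$ | $H^2+1$ |

**Travel times.** A path from $s$ to $f$ is determined by its numbers of laps. Let $p_{ij}$ make $i-1\ge0$ laps of the first loop and $j\ge0$ laps of the second. Suppose first that $i<C$ and $j\le J$, and put
$$x=\frac iM,\qquad y=\frac{A+Nj}{M^2}.$$
Then $0\le x,y\le3C/M\le1/8$.

At full acceleration from $s$, the vehicle respects the limit of the first loop and leaves $a_t$ for the last time at squared speed $t^2+x$, for $t=1,\dots,4$. Symmetrically, full braking that ends at rest in $f$ respects the limit of the second loop and has squared speed $t^2+y$ on first arrival at $b_t$. The two curves meet inside $(a_4,b_4)$, at height $H^2+(x+y)/2<H^2+1$. The resulting profile is admissible, and it is optimal by Proposition 3.1.

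The time spent on the central arc is $h(x+y)-2\sqrt{16+x}-2\sqrt{16+y}$. Applying (5) to each side gives
$$T(p_{ij})=\Theta(x,y).$$

If $i\ge C$, take the profile for $i=C-1$ and insert the surplus laps at the speed limit of the first loop, just before that loop is left. If $j>J$, insert the surplus laps in the same way just after the second loop is reached. The inserted points are contact points, so Proposition 3.1 again gives optimality. Surplus laps thus only add time, and $T^*$ is the minimum of $\Theta(x,y)$ over $1\le i<C$ and $0\le j\le J$.

**The gap.** In this range, the error in (8) is at most $\gamma_2(3C/M)^5\le\gamma_1/(3M^4)$. Moreover,
$$y-x-x^2=\frac{A+Nj-Mi-i^2}{M^2}.$$

If $i$ solves (6), then $j=(Mi+i^2-A)/N$ is an integer, because $N$ divides $M$. It lies in $[0,J]$, because $A<M$ and $i<C\le M$. For this pair $\Delta=0$, so $T^*\le\Theta_0+\gamma_1/(3M^4)$.

If (6) has no solution, the numerator is a nonzero integer for every pair in the range. Then (7) and (8) give $T^*\ge\Theta_0+2\gamma_1/(3M^4)$.

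The threshold $\tau=\Theta_0+\gamma_1/(2M^4)$ separates the two cases, and the promise holds for some $\beta=O(\log M)$. ∎

### A.2 Proof of Proposition 4.3

If $\mathbb G$ has no directed cycle, there are at most two paths from $s$ to $f$, and we evaluate them. Otherwise, its only cycle is directed and all other arcs are bridges, so no path leaves the cycle and returns. Then either there is at most one path from $s$ to $f$, or these paths are $p\,\omega^nq$, $n\ge0$, for fixed $p,q$ and a lap $\omega$. We evaluate the cases $n\le2$ directly.

**Structure of an optimum.** Suppose that an optimal path has $n\ge3$, and let $w$ be its optimal profile. Let $\Lambda=\ell(\omega)$, and shift coordinates so that the laps occupy $[0,n\Lambda]$.

If $w(\lambda)=w(\lambda+\Lambda)$ for some $\lambda\in[0,(n-1)\Lambda]$, deleting the part in between gives a faster admissible motion. Hence $w(\lambda+\Lambda)-w(\lambda)$ has a constant nonzero sign on this interval. We treat the positive sign. The negative sign is handled by running the same procedure with all arcs reversed, $s$ and $f$ exchanged, and $\alpha^+$ and $|\alpha^-|$ exchanged.

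On $(0,(n-1)\Lambda)$ we have $w(\lambda)<w(\lambda+\Lambda)\le\bar\mu(\lambda)$, so there is no contact point. Apply Proposition 3.1 at $(n-2)\Lambda$. The braking alternative would give $w((n-1)\Lambda)<w((n-2)\Lambda)$, a contradiction. Thus $w$ accelerates fully from a contact point $\nu\le0$ through the first $t=n-2$ laps. In particular,
$$w(0)=u_0:=\min_{\nu\le0}\{\bar\mu(\nu)+\rho(\nu,0)\},$$
which does not depend on $n$. If $g$ is the total accelerating gain of a lap, the optimal time is
$$Y(t)=T_0+S(t)+R(u_0+tg).$$
Here $T_0$ is the least time on $p$ from rest to $u_0$, and $S(t)$ is the time of $t$ fully accelerated laps from $u_0$. The term $R(u)$ is the least time on $\omega^2q$ from squared speed $u$ to rest. Conversely, whenever these three parts are feasible, $Y(t)$ is the time of an admissible motion. It remains to minimize $Y$ over the feasible integers $t\ge1$.

**The form of $Y$.** The $t$ laps are feasible exactly when the first respects the lower bounds and the last respects the upper bounds. This restricts $t$ to a computable interval, with $t\le\max\mu^+/g$. Furthermore, $S(t)=\sum_{j=0}^{t-1}S_1(j)$, where $S_1$ is a rational combination of $O(|\mathbb E|)$ square roots of rational affine functions.

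Now measure $\lambda$ from the start of $\omega^2q$. By (2), the profile defining $R(u)$ is $\min\{u+\rho(0,\lambda),W(\lambda)\}$, where $W$ is the largest profile with free initial speed. The feasible values of $u$ therefore form a computable interval.

The function $W(\lambda)-\rho(0,\lambda)$ is nonincreasing and has $O(|\mathbb E|)$ linear pieces. So the point where the profile joins $W$ is piecewise affine in $u$, with $O(|\mathbb E|)$ pieces. On each piece, integration expresses $R(u)$ as a sum of $O(|\mathbb E|)$ terms $l_1(u)\sqrt{l_2(u)}$, with $l_1,l_2$ rational and affine.

**Minimization.** For a positive integer $\beta'$, we can approximate $\sqrt z$ on $[0,4^{\beta'}]$, within $2^{-\beta'}$, by a rational piecewise polynomial with $O(\beta')$ pieces of degree $O(\beta')$. Use 0 on $[0,4^{-\beta'}]$ and, on each $[4^j,4^{j+1}]$, a Taylor polynomial at $4^{j+1}$. The series converges there at least as fast as a geometric series of ratio $3/4$.

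The number of terms of $Y(t)$, their coefficients and their arguments are at most $2^{L^{O(1)}}$. For a suitable $\beta'=\beta+L^{O(1)}$, substituting this approximation thus changes $Y(t)$ by at most $2^{-\beta-2}$.

After the substitution, $S_1$ is piecewise polynomial and can be summed by the formulas for sums of powers. At integer points, the approximation of $Y$ is then a piecewise polynomial of polynomial description size. On each piece, an integer minimizer is the first or last integer of the piece, or is adjacent to a real root of the derivative. Real roots can be isolated in polynomial time.

We return the best candidate among the two directions and the cases $n\le2$, all evaluated within $2^{-\beta-2}$. ∎

### A.3 Proof of Proposition 5.2

Deciding whether an undirected graph has a clique of size $q$ is W[1]-hard with parameter $q$ [9]. Let the vertices be $0,\dots,n-1$. We may assume that there is an edge and that $2\le q\le n$.

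**An arithmetic formulation.** Put
$$D=n^2,\qquad\mathcal R=\{u+nv:\ u,v\text{ adjacent}\},\qquad\pi(z)=\prod_{y\in\mathcal R}(z-y)^2,\qquad d=\deg\pi.$$
Number the pairs $a<b$ in $\{1,\dots,q\}$ by $h=1,\dots,P$, and set $N=P+q$. Consider integers $0\le x_i\le D_i$, $i=1,\dots,N$, where $D_i=D-1$ for $i\le P$ and $D_i=n-1$ otherwise. A clique exists exactly when these integers can be chosen so that, for each pair $(a,b)$ with number $h$,
$$x_h\in\mathcal R,\qquad x_h=x_{P+a}+nx_{P+b}.$$

Let $\Lambda=8PdD^d$. By uniqueness of base-$\Lambda$ expansions, the $P$ equations are equivalent to their sum with weights $\Lambda^h$. Write this sum as $\sum_ie_ix_i=0$, where the $e_i$ are integers and $e_h=\Lambda^h$ for $h\le P$. Set
$$z_i=\sum_{j\le i}e_jx_j,\qquad Z=\sum_i|e_i|D_i,\qquad\Phi(x)=\sum_{h=1}^P\pi(z_h/\Lambda^h).$$
For $h\le P$ we have $0\le z_h/\Lambda^h-x_h\le D/\Lambda$, and $|\pi'|\le dD^{d-1}$ on $[0,D]$. Hence $\Phi(x)$ is within $1/8$ of the nonnegative integer $\sum_h\pi(x_h)$. It is at most $1/8$ if all $x_h$ lie in $\mathcal R$, and at least $7/8$ otherwise.

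**The graph.** Let $m=Nd+1$, $v_t=tD$ and $\bar v=v_m$. Take a path $s=\sigma_0,\sigma_1,\dots,\sigma_m,\sigma_{m+1},f$. Divide $\sigma_1,\dots,\sigma_{Nd}$ into $N$ consecutive *stages* of $d$ nodes. The first node of stage $i$ is its *hub*.

Attach to hub $i$ two loops, of total gains $1+\varepsilon e_i$ and 1, where $\varepsilon$ is chosen below. Each loop consists of two arcs of equal gain, with squared speed range $[0,\bar v^2]$. Thus $c=2N=q^2+q$.

For $t\le m$, arc $(\sigma_{t-1},\sigma_t)$ has gain $g_t=v_t^2-v_{t-1}^2-D_i$ if $\sigma_t$ is hub $i$, and $g_t=v_t^2-v_{t-1}^2$ otherwise. In both cases $g_t\ge1$. Its squared speed range is
$$\big[\max\{0,v_{t-1}^2-\tfrac12\},\ v_{t-1}^2+g_t+\tfrac12\big].$$

Arc $(\sigma_m,\sigma_{m+1})$ has gain 1 and $\mu^-=\mu^+=\bar v^2$. The last arc has gain $\bar v^2$ and range $[0,\bar v^2]$. Both have inertia 1. Every admissible profile has value $\bar v^2$ at $\sigma_m$ and spends time $1/\bar v+2\bar v$ afterwards. We only count the time up to $\sigma_m$ from now on.

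**The inertias.** For each stage $h\le P$, obtain its coefficients $\kappa_t$ from Proposition A.1, applied to its speeds $v_t$ and to
$$\Pi_h(z)=\varepsilon^{d+2}\,\pi\big(z/(\varepsilon\Lambda^h)\big).$$
Set all other $\kappa_t$ to 0. For $\varepsilon\le1$ we have $\|\Pi_h\|\le\varepsilon^2\|\pi\|$. So we can compute a positive integer $\Gamma$, of polynomial size and independent of $\varepsilon$, such that $\|\kappa\|\le\Gamma\varepsilon^2$. Choose
$$\varepsilon=\frac1{16\bar v^2\Gamma Z^{d+1}}.$$
For $t\le m$, give arc $(\sigma_{t-1},\sigma_t)$ and any loops at $\sigma_t$ the inertia (4).

The instance has polynomial size. Since $\varepsilon Z\le1/8$, all gains are at least $1/4$. By (3), $K=O(\bar v^2)$, which is polynomial in $n$. We may assume that the clique instance has no isolated vertices, so $n\le d\le|\mathbb V|$.

**Exact paths.** Call a path *exact* if it has an admissible profile that accelerates fully from $s$ to $\sigma_m$. Such a path makes exactly $D_i$ laps at hub $i$. Indeed, suppose that this holds at the earlier hubs, and let hub $i$ be $\sigma_t$. With fewer laps, the squared speed on leaving is at most $v_t^2-1+\varepsilon Z$. With more laps, it is at least $v_t^2+1-2\varepsilon Z$. In either case, full acceleration violates the range of the next arc.

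Let $x_i$ count the laps of gain $1+\varepsilon e_i$. The vehicle then leaves each node $\sigma_t$ of stage $i$ at squared speed $v_t^2+\varepsilon z_i$, and arrival at $\bar v^2$ means that $z_N=0$. Conversely, every $x$ in the given ranges with $z_N=0$ yields an exact path.

Define the rational number
$$\tau_0=2\bar v+\sum_t\kappa_tv_t-P\varepsilon^{d+2}\pi(0)\le2\bar v+\bar v\,\Gamma\varepsilon^2.$$
By (5) and Proposition A.1, the time of an exact path differs from $\tau_0+\varepsilon^{d+2}\Phi(x)$ by at most $\Gamma\varepsilon^2(\varepsilon Z)^{d+1}\le\varepsilon^{d+2}/8$. It is therefore at most $\tau_0+\varepsilon^{d+2}/4$ if $x$ describes a clique, and at least $\tau_0+3\varepsilon^{d+2}/4$ otherwise.

**Other paths.** Take an admissible profile of finite time on a path that is not exact. The total gain $G$ up to $\sigma_m$ exceeds $\bar v^2$. Both are integer multiples of $\varepsilon$, so $G\ge\bar v^2+\varepsilon$. Use the accumulated gain as the coordinate. Then $w'\le1$ and $w\le4\bar v^2$, so
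$$\int_0^Gw^{-1/2}=2\bar v+\int_0^G(1-w')w^{-1/2}\ge2\bar v+\frac{\varepsilon}{2\bar v}.$$
All inertias are at least $1-\Gamma\varepsilon^2$. Hence the time is at least
$$2\bar v+\frac{\varepsilon}{2\bar v}-3\bar v\,\Gamma\varepsilon^2\ \ge\ \tau_0+\frac{\varepsilon}{4\bar v}\ \ge\ \tau_0+\varepsilon^{d+2}.$$

Thus a clique exists exactly when $T^*\le\tau_0+\varepsilon^{d+2}/2+1/\bar v+2\bar v$. The distance of $T^*$ from this threshold is at least $\varepsilon^{d+2}/4$, so the promise holds with a polynomially bounded $\beta$. ∎

## References

[1] S. Ardizzoni, L. Consolini, M. Laurini, M. Locatelli. The Bounded Acceleration Shortest Path problem: complexity and solution algorithms. arXiv:2103.02914, 2021.

[2] S. Ardizzoni, L. Consolini, M. Laurini, M. Locatelli. Solution algorithms for the Bounded Acceleration Shortest Path problem. *IEEE Transactions on Automatic Control* 68(3):1910–1917, 2023.

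[3] S. Ardizzoni, L. Consolini, M. Laurini, M. Locatelli. Shortest path with acceleration constraints: complexity and approximation algorithms. *Computational Optimization and Applications* 83, 2022.

[4] L. Consolini, M. Laurini, M. Locatelli, A. Minari. A solution of the minimum-time velocity planning problem based on lattice theory. arXiv:1809.01959, 2018.

[5] A. Casteigts, A.-S. Himmel, H. Molter, P. Zschoche. The computational complexity of finding temporal paths under waiting time constraints. arXiv:1909.06437, 2019.

[6] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8:538–548, 1983.

[7] K. L. Manders, L. Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences* 16:168–184, 1978. See also problem AN1 in M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

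[8] J. A. De Loera, R. Hemmecke, M. Köppe, R. Weismantel. Integer polynomial optimization in fixed dimension. *Mathematics of Operations Research* 31:147–153, 2006.

[9] R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141:109–131, 1995.
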